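# Exact Conformal Prediction with Instrumental Variables of Unknown Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free prediction of counterfactual outcomes when an instrument is randomized but the treatment is confounded. Two obstacles separate this problem from ordinary conformal prediction: (i) the weights that identify the counterfactual law take both signs; (ii) their mean, the strength of the instrument, is unknown and may be arbitrarily small. We remove both with a new rank statistic, built from the signed empirical process, which is exactly uniform at every sample size and every instrument strength. It gives prediction sets with coverage exactly $1-\alpha$ for compliers in randomized trials. It does the same for the return of a target policy in a finite-state Markov decision process with persistent confounders and unknown state-dependent compliance. In trials, the sets approach the oracle set at the minimax rate. We also show that no nontrivial rule that thresholds the score can be exact.

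## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any fitted model into prediction sets with finite-sample coverage. Lei and Candès (2021) extended it to counterfactual outcomes. Their finite-sample guarantee holds in randomized experiments with perfect compliance, and their approximate guarantee holds when compliance is ignorable. In many trials and recommendation systems, however, only an encouragement is randomized, and people follow it or not for unrecorded reasons related to their outcomes. The encouragement is then an instrumental variable (IV). To our knowledge, it has remained open whether the exact guarantee of conformal prediction survives in this setting.

Two obstacles stand in the way. (i) An IV identifies a counterfactual law as a difference of observable laws. No identifiable subsample need be exchangeable with the test point, and weighted conformal prediction (Tibshirani et al., 2019) needs nonnegative weights. (ii) The difference must be divided by an unknown compliance rate. One can estimate the resulting distribution function and subtract a deviation bound, but this adds slack of order $n^{-1/2}$ and returns the whole outcome space when the instrument is weak.

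Our starting point is the identification idea of Fu et al. (2022). For offline policy learning, they replace the usual importance ratio by a signed contrast between instrument and action, under which the hidden confounder cancels. We use that cancellation to calibrate prediction sets.

For obstacle (i), we round the weights to signs and define a *circular rank* of the test score. In every signed sample, the leave-one-out circular ranks of positive and negative points cancel in pairs, and what remains is one copy of each possible rank. For obstacle (ii), we observe that this identity does not involve the mean weight. The weights therefore need only be correct up to an unknown factor. This freedom also lets us remove an unknown compliance *function* by clearing denominators. Table 1 lists the results.

| Setting | Target | Assumed | Unknown | Coverage |
|---|---|---|---|---|
| Signed sample | Law $Q$ | Identity (1) | Mean sign | Exactly $1-\alpha$ |
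| Trial with noncompliance | Potential outcome of a complier | Known IV assignment, no defiers | Compliance as a function of arbitrary covariates | Exactly $1-\alpha$ |
| Confounded Markov decision process (MDP) | Return of a policy | Known IV assignment, independent compliance, finitely many observed states | Compliance function, confounder dynamics | Exactly $1-\alpha$ |

*Table 1: Settings covered. None of the coverage statements needs a lower bound on instrument strength.*

**Contribution.** First, we find the exact law of the circular rank (Theorem 5.2) and deduce exact coverage in both IV settings (Corollaries 5.4 and 5.5). Second, we bound the distance to the oracle set (Theorem 5.3) and prove a matching lower bound for trials (Theorem 6.1). Third, we show that an exact threshold rule must be trivial (Theorem 6.2). We also give a threshold version of our set that is always valid and, under a mild condition, over-covers by only $O(\log n/n)$.

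**Related Work.** Signed representations of complier distributions are due to Imbens and Rubin (1997) and Abadie (2003). Wang and Tchetgen Tchetgen (2018) identify population effects when compliance does not depend on the confounder. Michael et al. (2024) develop time-varying weights of this type. Fu et al. (2022) give the multi-valued sequential weights that we use. These works concern identification, estimation or policy learning.

In conformal causal inference, Jin et al. (2023) handle hidden confounding through a sensitivity model. The closest works are two recent papers that use instruments. Lee et al. (2026) construct prediction sets by a procedure that requires estimated nuisance functions. Wu and Peng (2026) target compliers with censored outcomes, which we do not treat, and establish coverage guarantees and asymptotic double robustness. Our guarantee is an equality for every $n$, with no nuisance error term. Conformal off-policy prediction without confounding is studied by Taufiq et al. (2022) and Zhang et al. (2023).

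Signed corrections also arise with noisy labels, where Sesia et al. (2025) obtain validity through a correction of order $n^{-1/2}$. Angelopoulos (2026) controls non-monotone risks up to a stability term. Our combinatorial argument draws on the cycle lemma (Dvoretzky and Motzkin, 1947), bracket matching (Greene and Kleitman, 1976) and the $2M-X$ transform (Pitman, 1975). Our use of stopping times to handle reciprocals goes back to inverse sampling (Haldane, 1945).

**Roadmap.** Section 2 defines signed samples, and Section 3 obtains them from instruments. Section 4 gives the method, Section 5 its guarantees, and Section 6 the lower bounds. Complete proofs are in the appendices.

## 2 Prediction from Signed Samples

**Signed Samples.** Fix a score function $\psi(x,y)$, for example an absolute residual from a model fitted on separate data. The score $V^*$ of the test point has law $Q$, from which we cannot sample. Independently of $V^*$, we observe i.i.d. pairs $(V_i,\sigma_i)\in\mathbb R\times\{-1,0,1\}$, $i\le n$. They form a *signed sample for $Q$* if
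$$
\mathbb E[\sigma f(V)]=\lambda\int f\,dQ\quad\text{for all bounded measurable } f. \tag{1}
$$
The constant $\lambda=\mathbb E\sigma$ is unknown.

Suppose that (1) holds with a weight $W\in[-1,1]$ in place of $\sigma$. We *round* $W$ by setting $\sigma=\operatorname{sgn}(W)$ with probability $|W|$ and $\sigma=0$ otherwise. Rounding preserves (1).

**Performance Metric.** A set $\hat C$ of scores yields the prediction set $\{y:\psi(x,y)\in\hat C\}$. Fix $\alpha\in(0,1)$. We call $\hat C$ *exact* if $\mathbb P(V^*\in\hat C)=1-\alpha$, where the probability includes the calibration data and any auxiliary randomness.

A rule that ignores the data can be exact, so we also measure accuracy. Let $F$ be the distribution function of $Q$, and define
$$
C^*=\{v:F(v)\le1-\alpha\},\qquad \mathsf{Err}(\hat C)=\mathbb E\big[Q(\hat C\,\triangle\,C^*)\big].
$$

**Why Are Signed Samples Challenging?** The classical argument pools the test point with the calibration points and uses the fact that their ranks are all different. Signed cumulative counts can visit a value many times. Moreover, the test point has no sign, so a symmetrized statistic must not use the sign of the point being ranked. Finally, the likelihood ratio between $Q$ and the law of $V$ is $\mathbb E[\sigma\mid V]/\lambda$, which is an unknown function.

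**Notation.** We write $\rho=\mathbb E|\sigma|$, and $n_e=n\lambda^2/\rho$ for the effective sample size. Ties are broken by attaching independent uniform variables $u$ to the scores and ordering lexicographically. Let $\Gamma$ be the average of $Q$ and the law of $V$. The map $(v,u)\mapsto\Gamma((-\infty,v))+u\Gamma(\{v\})$ almost surely preserves this order and produces atomless scores. Our method uses only the order, so we assume throughout that all scores are atomless.

## 3 Assumptions and Identification Results

Let instruments and actions take the same $K\ge2$ values, and define
$$
c(z,a)=\mathbb 1\{z=a\}-\frac{\mathbb 1\{z\ne a\}}{K-1}.
$$
This is the inner product of the simplex codes used by Fu et al. (2022).

### 3.1 Identification for Compliers

We first consider the model of Imbens and Angrist (1994), with $K=2$.

**Assumption 3.1.** Units $(X,A(0),A(1),Y(0),Y(1),Z)$ are i.i.d., and the following hold.

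(a) Given the other variables, $Z\sim\Theta(X,\cdot)$, where $\Theta$ is known and $\Theta\ge\eta>0$.

(b) We observe $X$, $Z$, $A=A(Z)$ and $Y=Y(A)$.

(c) $A(1)\ge A(0)$, and the share $\omega=\mathbb P(A(1)>A(0))$ of compliers is positive.

The following identity is classical (Abadie, 2003).

**Lemma 3.2.** Under Assumption 3.1, fix $a\in\{0,1\}$ and let
$$
V=\psi(X,Y),\qquad W=\eta\,\mathbb 1\{A=a\}\,\frac{c(Z,a)}{\Theta(X,Z)}.
$$
Rounding $W$ gives a signed sample for the law of $\psi(X,Y(a))$ among compliers, with $\lambda=\eta\omega$ and $\rho\le2\eta$.

*Proof.* See §A.1. ∎

If $Z$ is a fair coin and $\eta=1/2$, then $W$ already lies in $\{-1,0,1\}$.

### 3.2 Identification in Confounded MDPs

A trajectory has horizon $H$, observed states $S_t$ in a finite set $\mathcal S$, hidden states $U_t$ in an arbitrary space, and rewards $Y_t$.

**Assumption 3.3.** Trajectories are i.i.d. Each draw below is conditional on the entire past, including the hidden states.

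(a) $Z_t\sim\Theta(S_t,\cdot)$, where $\Theta$ is known and $\Theta\ge\eta>0$.

(b) $A_t\sim b(\cdot\mid S_t,U_t,Z_t)$, and then $(Y_t,S_{t+1},U_{t+1})\sim P(\cdot\mid S_t,U_t,A_t)$.

(c) The compliance $\Delta(s,a)=\sum_z c(z,a)\,b(a\mid s,u,z)$ does not depend on $u$.

Part (c) is the independent compliance condition of Fu et al. (2022). The function $\Delta$ is unknown, and the confounder need not be memoryless.

The target trajectory has the same initial law and kernel $P$, with actions $A_t\sim\pi(\cdot\mid S_t)$ for a given policy $\pi$. The score $V$ may be any function of $\tau=(S_t,A_t,Y_t)_{0\le t<H}$, such as $\psi(S_0,\sum_t\gamma^tY_t)$. Let $Q$ be its law under $\pi$.

The weight of Fu et al. (2022) is proportional to $W_0/\prod_t\Delta(S_t,A_t)$, where
$$
W_0=\prod_{t<H}\frac{\eta\,c(Z_t,A_t)\,\pi(A_t\mid S_t)}{\Theta(S_t,Z_t)}\in[-1,1].
$$
Substituting an estimate of $\Delta$ would break (1). We instead put all the reciprocals over a common denominator, which can be absorbed into $\lambda$.

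Fix positive integers $L,B,m$, and call each of the $J=H|\mathcal S|K$ triples $j=(t,s,a)$ a *cell*. A *block* consists of one main trajectory and $m$ separate auxiliary trajectories for each cell. For cell $j$, read its auxiliary trajectories in order, and for each one round
$$
\eta\,\mathbb 1\{S_t=s,A_t=a\}\,c(Z_t,a)/\Theta(s,Z_t)
$$
to a sign. Stop when the sum of the signs reaches $\pm L$, when $B$ trajectories with $S_t=s$ have been read, or when all $m$ have been read. Let $x_j$ be the final sum, and let $\nu_j$ be the number of trajectories read with $S_t=s$.

A cell $(t,s,a)$ is *visited* if the main trajectory has $(S_t,A_t)=(s,a)$. The block receives the score of its main trajectory and the weight
$$
W=W_0\prod_{j\text{ visited}}\frac{\nu_j}{B}\prod_{j\text{ not visited}}\frac{x_j}{L}\in[-1,1]. \tag{2}
$$

**Lemma 3.4.** Under Assumption 3.3, the following hold.

(a) For any $L,B,m$, rounding (2) on disjoint blocks gives a signed sample for $Q$, with $\lambda=(L/B)^H\prod_j\mathbb E[x_j/L]$.

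(b) Suppose also that $\eta\Delta(s,a)\ge\delta>0$ and $\mathbb P(S_t=s)\ge d>0$ for all cells. Take
$$
L=\lceil4\log(6J)/\delta\rceil,\qquad B=\lceil2L/\delta\rceil,\qquad m=\lceil2B/d\rceil .
$$
Then $\lambda\ge(\delta/3)^H/4$.

*Proof.* See §A.2. ∎

## 4 Instrumental-Variable-Assisted Conformal Prediction

### 4.1 The Circular Rank

Define the signed count, its total, and its maxima on the two sides of $v$:
$$
D(v)=\sum_{i\le n}\sigma_i\mathbb 1\{V_i\le v\},\qquad T=\sum_{i\le n}\sigma_i,
$$
$$
M_-(v)=\max_{u\le v}D(u),\qquad M_+(v)=\max_{u\ge v}D(u).
$$
Then set
$$
\begin{aligned}
N(v)&=2\max\{M_+(v),\,T+M_-(v)\}-2D(v)-T+1,\\
r(v)&=T+M_-(v)-M_+(v).
\end{aligned}\tag{3}
$$
Since $M_\pm\ge D$, we have $N\ge|T|+1$. The *circular rank* of $v$ is
$$
R(v)=r(v)\bmod N(v)\in\{0,\dots,N(v)-1\}.
$$

To interpret $N$, arrange the points with nonzero sign on a circle in order of score. Go around once, starting at $v$, and cancel negative points against later positive points as one matches brackets. Then $N(v)-1$ points survive. For example, let the sorted signs be $(+,-,+,+)$, with $v$ between the last two scores. One pair cancels, $N=3$ and $R=1$.

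If there are no negative signs, then $N=T+1$ and $R=D$. This is the ordinary conformal rank among the positive points.

### 4.2 The Prediction Sets

Draw an independent $\xi\sim\mathrm{Unif}(0,1)$, and let
$$
p(v)=\frac{R(v)+\xi}{N(v)},\qquad q(v)=\frac{r(v)+\xi}{N(v)}.
$$
Our prediction set and its threshold version are
$$
\hat C=\{v:p(v)\le1-\alpha\},\qquad \bar C=\{v:v\le\hat v\}, \tag{4}
$$
where $\hat v=\sup\{v:q(v)\le1-\alpha\}$. Computing them takes one sort and two running maxima. Neither set uses $\lambda$.

## 5 Theoretical Results

### 5.1 Theoretical Results for Coverage

The analysis rests on a deterministic identity.

**Lemma 5.1 (Cancellation).** Attach signs $w_1,\dots,w_\ell\in\{-1,0,1\}$ with sum $\Sigma$ to distinct scores. Let $(N_i,R_i)$ be computed at the $i$th score from the other $\ell-1$ points. For all integers $0\le j<k$,
$$
\sum_{i=1}^{\ell}w_i\,\mathbb 1\{N_i=k,\ R_i=j\}=\mathbb 1\{\Sigma=k\}-\mathbb 1\{\Sigma=-k\}.
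$$

*Proof.* See §B.1. ∎

The right side does not depend on $j$. This gives the main theorem.

**Theorem 5.2 (Exact Coverage).** Under (1), for every $n$ and every $\lambda$, including $\lambda=0$, the variable $p(V^*)$ is uniform on $(0,1)$. Consequently,
$$
\mathbb P(V^*\in\hat C)=1-\alpha,\qquad \mathbb P(V^*\in\bar C)\ge1-\alpha .
$$
If $\lambda\ne0$ and $\Sigma$ is a sum of $n+1$ independent copies of $\sigma$, then for all $0\le j<k$,
$$
\mathbb P\big(N(V^*)=k,\ R(V^*)=j\big)=\frac{\mathbb P(\Sigma=k)-\mathbb P(\Sigma=-k)}{(n+1)\lambda}. \tag{5}
$$
In that case the set $\{v:R(v)<(1-\alpha)N(v)\}$, which does not use $\xi$, has coverage between $1-\alpha$ and $1-\alpha+1/((n+1)|\lambda|)$.

*Proof Sketch.* Identity (1) trades the test point for one more signed calibration point. Averaging over which of the $n+1$ points is left out produces the sum in Lemma 5.1. The full argument is in §B.2. ∎

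The proof of (5) does not use positivity of $Q$. Suppose that imperfect weights satisfy (1) with $\lambda\ne0$ for a signed measure $\tilde Q$ of total mass one. Then the coverage of $\hat C$ under $Q$ differs from $1-\alpha$ by at most $\sup_E|Q(E)-\tilde Q(E)|$.

### 5.2 Theoretical Results for Accuracy

**Theorem 5.3.** Suppose that (1) holds with $\lambda>0$ and $n\ge1$. There is an absolute constant $c_0$ such that the following hold.

(a) Both $\mathsf{Err}(\hat C)$ and $\mathsf{Err}(\bar C)$ are at most $c_0/\sqrt{n_e}$.

(b) If $\mathbb P(\sigma=-1\mid V)\le\kappa\,\mathbb P(\sigma=1\mid V)$ almost surely for some $\kappa\in(0,1)$, then
$$
1-\alpha\le\mathbb P(V^*\in\bar C)\le1-\alpha+\frac{c_0\log(n+1)}{(1-\kappa)\,n\lambda}.
$$

*Proof.* See §B.3. ∎

The method does not need to know $\kappa$. For treated outcomes in a trial, the condition in (b) says that at each score, compliers are at least a fraction $1-\kappa$ of those who take the treatment when encouraged.

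### 5.3 Theoretical Results for Instrumental Variables

Combining Theorems 5.2 and 5.3 with Lemmas 3.2 and 3.4 gives the following.

**Corollary 5.4 (Trials).** Under Assumption 3.1, for a new unit and each $a\in\{0,1\}$,
$$
\mathbb P\big(\psi(X,Y(a))\in\hat C\ \big|\ A(1)>A(0)\big)=1-\alpha,\qquad \mathsf{Err}(\hat C)\le\frac{c_0\sqrt2}{\omega\sqrt{\eta n}}.
$$

Multiplying $W$ by the indicator of a covariate stratum gives exact coverage for the compliers in that stratum. By a union bound, the differences between points of the two outcome sets at level $1-\alpha/2$ cover a complier's individual treatment effect with probability at least $1-\alpha$.

**Corollary 5.5 (Off-Policy Prediction).** Under Assumption 3.3, for any number $n$ of blocks and any $L,B,m$, the set $\hat C$ covers the score of a new trajectory under $\pi$ with probability exactly $1-\alpha$. Under the conditions and tuning of Lemma 3.4(b), each block uses $O(J\log J/(d\delta^2))$ trajectories, and
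$$
\mathsf{Err}(\hat C)\le4c_0\,(3/\delta)^H/\sqrt n .
$$

The accuracy bound is exponential in $H$, as is usual for trajectory weights. Long horizons, weak instruments and poor tuning can make the set uninformative, but they do not change its coverage.

## 6 Lower Bounds

Both lower bounds hold in the simplest case of Assumption 3.1. A *simple trial* has no covariates, a fair-coin instrument, and potential outcomes with densities on $[0,1]$. The score is the outcome, and $a=1$. If the shares of compliers and always-takers are $\omega$ and $\omega'$, then $\lambda=\omega/2$ and $\rho=\omega'+\omega/2$. The procedures below may be randomized and may use all the observed data.

**Theorem 6.1.** Fix $\omega>0$ and $\omega'\ge0$ with $\omega+\omega'\le1$, and let $\beta=\alpha(1-\alpha)$. For every procedure $\tilde C$, some simple trial with these shares satisfies
$$
\mathsf{Err}(\tilde C)\ge\tfrac1{12}\min\big\{\beta,\sqrt{\beta/n_e}\big\}.
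$$

*Proof.* See §C.1. ∎

For fixed $\alpha$, the rate in Theorem 5.3(a) is therefore optimal, even among procedures that know the shares and have no coverage constraint.

The set $\hat C$ need not be a half-line. It can have gaps near its upper end and can omit some of the lowest scores. The next result shows that some departure from a half-line is necessary.

**Theorem 6.2.** Suppose that a rule $\{v:v\le\tilde v\}$ is exact in every simple trial. Then $\mathbb P(0<\tilde v<1)=0$ in every simple trial. That is, the set almost surely has $Q$-measure zero or one.

*Proof.* See §C.2. ∎

## 7 Conclusion

Signed IV weights support exact conformal prediction, and the strength of the instrument need not be known. In trials, exactness costs nothing in the rate of accuracy, but it does require leaving the class of threshold rules. The guarantees are marginal and use a known instrument assignment. We do not treat whole-population targets when the compliance function is unknown and the state space is continuous.

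## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113.

Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.* 14.

Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y. and Kosorok, M. R. (2022). Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.

Greene, C. and Kleitman, D. J. (1976). Strong versions of Sperner's theorem. *J. Combin. Theory A* 20.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Rev. Econ. Stud.* 64.

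Jin, Y., Ren, Z. and Candès, E. J. (2023). Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *PNAS* 120.

Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Distribution-free predictive inference with instrumental variables. arXiv:2610.35605.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *J. Amer. Statist. Assoc.* 119.

Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* 7.

Sesia, M., Wang, Y. X. R. and Tong, X. (2025). Adaptive conformal classification with noisy labels. *J. R. Stat. Soc. B* 87.

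Taufiq, M. F., Ton, J.-F., Cornish, R., Teh, Y. W. and Doucet, A. (2022). Conformal off-policy prediction in contextual bandits. *NeurIPS*.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80.

Wu, Y. and Peng, L. (2026). Conformal prediction of complier individual treatment effects with survival data. arXiv:2612.25390.

Zhang, Y., Shi, C. and Luo, S. (2023). Conformal off-policy prediction. *AISTATS*.

## A Proofs of Results in §3

### A.1 Proof of Lemma 3.2

Summing over the two values of $Z$ gives
$$
\mathbb E[Wf(V)]=\eta\,\mathbb E\Big[\big(\mathbb 1\{A(a)=a\}-\mathbb 1\{A(1-a)=a\}\big)f\big(\psi(X,Y(a))\big)\Big].
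$$
By Assumption 3.1(c), the difference of indicators is the indicator of being a complier. This proves (1) with $\lambda=\eta\omega$. The same summation gives $\mathbb E|W|\le2\eta$. ∎

### A.2 Proof of Lemma 3.4

**Part (a).** The law of a trajectory is its initial law times
$$
\prod_t\Theta(S_t,Z_t)\,b(A_t\mid S_t,U_t,Z_t)\,P(dY_t,dS_{t+1},dU_{t+1}\mid S_t,U_t,A_t).
$$
After multiplication by $W_0$, the variable $Z_t$ occurs only in $c(Z_t,A_t)\,b(A_t\mid S_t,U_t,Z_t)$. The sum of this factor over $Z_t$ is $\Delta(S_t,A_t)$. Hence, for every bounded $g$,
$$
\mathbb E[W_0\,g(\tau)]=\mathbb E_\pi\Big[g(\tau)\prod_t\eta\Delta(S_t,A_t)\Big]. \tag{6}
$$

Fix a cell $j=(t,s,a)$. An auxiliary sign is zero unless $S_t=s$. Given $S_t=s$, its mean is $\eta\Delta(s,a)$ by Assumption 3.3. So the running sum of signs, minus $\eta\Delta(s,a)$ times the running count of visits, is a martingale. The stopping time is at most $m$, and optional stopping gives
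$$
\mathbb Ex_j=\eta\Delta(s,a)\,\mathbb E\nu_j. \tag{7}
$$

The cells and the main trajectory use independent data. We may therefore replace each $\nu_j$ and $x_j$ in $\mathbb E[Wf(V)]$ by its mean and apply (6). Exactly $H$ cells are visited. By (7), each of them contributes $\mathbb Ex_j/B$, while every other cell contributes $\mathbb Ex_j/L$. Thus
$$
\mathbb E[Wf(V)]=(L/B)^H\prod_j\mathbb E[x_j/L]\cdot\mathbb E_\pi f(V).
$$

**Part (b).** Extend the auxiliary trajectories of cell $j$ to an infinite sequence. The signs of those with $S_t=s$ are i.i.d. with mean at least $\delta$. We have $x_j=L$ unless one of the following events occurs.

1. The partial sums of these signs ever reach $-L$. The ratio of the probabilities of $-1$ and $+1$ is at most $1-\delta$. By the gambler's ruin formula, this event has probability at most $e^{-\delta L}$.
2. The first $B$ of these signs sum to less than $L$. Since $L\le B\delta/2$, Hoeffding's inequality bounds the probability by $e^{-B\delta^2/8}\le e^{-\delta L/4}$.
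3. Fewer than $B$ of the first $m$ trajectories have $S_t=s$. Since $B\le md/2$, the Chernoff bound gives probability at most $e^{-md/8}\le e^{-B/4}$.

Each bound is at most $1/(6J)$. As $x_j\ge-L$, we obtain $\mathbb E[x_j/L]\ge1-1/J$. Since $J\ge2$, the product over cells is at least $1/4$. Finally, $B\le3L/\delta$. ∎

## B Proofs of Results in §5

### B.1 Proof of Lemma 5.1

Points with sign zero affect neither side, so discard them. Number the remaining points in increasing order of score, and let $x_i=w_1+\dots+w_i$ with $x_0=0$. Define
$$
a_i=\max_{0\le l<i}x_l,\qquad b_i=\max_{l\ge i}x_l,\qquad h_i=\max\{x_{i-1},x_i\}.
$$
We call $h_i$ the *level* of step $i$.

When point $i$ is left out, the quantities in (3) at its score are
$$
T=\Sigma-w_i,\qquad D=x_{i-1},\qquad M_-=a_i,\qquad M_+=b_i-w_i .
$$
Using $2x_{i-1}+w_i=2h_i-1$, we obtain
$$
N_i=2\max\{b_i,\Sigma+a_i\}-2h_i-\Sigma+2,\qquad r_i=\Sigma+a_i-b_i. \tag{8}
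$$

**First cancellation.** The steps at a given level $h$ alternate in direction. Pair each down-step $i$ with the next step $i'$ at the same level, if there is one. Then $i'$ is an up-step, $x_{i-1}=x_{i'}=h$, and $x_l<h$ for $i\le l<i'$. It follows that $a_i=a_{i'}$ and $b_i=b_{i'}$. By (8), the two steps have the same $(N,R)$, so their contributions cancel.

**The unpaired steps.** Let $\bar x=\max_lx_l$.

An up-step is unpaired exactly when it is the first step at its level. There is one such step for each $h\in\{1,\dots,\bar x\}$, and it has $a_i=h-1$ and $b_i=\bar x$.

A down-step is unpaired exactly when it is the last step at its level. There is one such step for each $h\in\{\Sigma+1,\dots,\bar x\}$, and it has $a_i=\bar x$ and $b_i=h-1$.

Index both families by $u=\bar x-h+1$. Formula (8) becomes
$$
\begin{aligned}
\text{up-steps, }1\le u\le\bar x:&\qquad N=2\max\{u,\Sigma\}-\Sigma,&r&=\Sigma-u;\\
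\text{down-steps, }1\le u\le\bar x-\Sigma:&\qquad N=2\max\{0,\Sigma+u\}-\Sigma,&r&=\Sigma+u.
\end{aligned}
$$

**Second cancellation.** For $\max\{\Sigma,0\}<u\le\bar x$, pair up-step $u$ with down-step $u-\Sigma$. Both have $N=2u-\Sigma$. Their values of $r$ are $\Sigma-u$ and $u$, which differ by $N$. So they have the same $R$ and cancel. This pairing uses exactly the down-steps with index greater than $\max\{-\Sigma,0\}$.

**The remainder.** If $\Sigma>0$, the up-steps $u=1,\dots,\Sigma$ remain. They have $N=\Sigma$, and $r=\Sigma-u$ takes each residue once. If $\Sigma<0$, the down-steps $u=1,\dots,-\Sigma$ remain. They have $N=-\Sigma$, and $r=\Sigma+u$ takes each residue once. If $\Sigma=0$, nothing remains. ∎

### B.2 Proof of Theorem 5.2

**Case $\lambda\ne0$.** Let $(V_{n+1},\sigma_{n+1})$ be one more independent calibration pair, and define $(N_i,R_i)$ by leaving out one of the $n+1$ pairs. Apply (1) conditionally on the first $n$ pairs, then exchangeability, and then Lemma 5.1:
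$$
\begin{aligned}
\lambda\,\mathbb P\big(N(V^*)=k,R(V^*)=j\big)
&=\mathbb E\big[\sigma_{n+1}\mathbb 1\{N_{n+1}=k,R_{n+1}=j\}\big]\\
&=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}\sigma_i\mathbb 1\{N_i=k,R_i=j\}\\
&=\frac{\mathbb P(\Sigma=k)-\mathbb P(\Sigma=-k)}{n+1}.
\end{aligned}
$$
This is (5). Given $N(V^*)=k$, the rank is uniform on $\{0,\dots,k-1\}$, so $p(V^*)$ is uniform on $(0,1)$.

The set that does not use $\xi$ has coverage $\mathbb E[\lceil(1-\alpha)N\rceil/N]$, with $N=N(V^*)$. This lies between $1-\alpha$ and $1-\alpha+\mathbb E[1/N]$. By (5),
$$
\mathbb E[1/N]=\frac{\mathbb P(\Sigma>0)-\mathbb P(\Sigma<0)}{(n+1)\lambda}\le\frac1{(n+1)|\lambda|}.
$$

**Case $\lambda=0$.** Replace each calibration pair, independently with probability $\varepsilon$, by a draw from $Q$ with sign $+1$. The new sample satisfies (1) with $\lambda=\varepsilon$, so its $p(V^*)$ is uniform. It differs from the original sample with probability at most $n\varepsilon$. Letting $\varepsilon\to0$ proves uniformity.

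**The threshold version.** Since $M_\pm\ge D$, formula (3) gives
$$
N-1\ge T+2(M_--D)\ge r,\qquad N-1\ge2(M_+-D)-T\ge-r .
$$
Therefore
$$
|q|\le1,\qquad p=q+\mathbb 1\{q<0\}. \tag{9}
$$
In particular $q\le p$, so $\hat C\subseteq\bar C$. ∎

### B.3 Proof of Theorem 5.3

**Comparison with the plug-in estimate.** Let $G=\max_{u\le v}(D(u)-D(v))$ be the largest drop of $D$. Fix $v$, and write $M_-=D+a$ and $M_+=T+b$. Since $D$ starts at $0$ and ends at $T$, we have $a,b\in[0,G]$ and $D\ge-G$. By (3),
$$
r=D+a-b,\qquad N=T+1+2h,\qquad h=\max\{a,\,b-D\}\in[0,2G].
$$
The equation $qN=r+\xi$ rearranges to $qT-D=a-b+\xi-q(1+2h)$. With (9), this gives
$$
\sup_v\Big|q(v)-\frac{D(v)}T\Big|\le\frac{5G+2}T\qquad\text{whenever }T>0. \tag{10}
$$

**Part (a).** We may assume $n_e\ge1$. Let $\mathcal E=\sup_v|D(v)/(n\lambda)-F(v)|$.

We first bound $\mathcal E$. For the empirical distribution function $\hat F_k$ of $k$ i.i.d. draws from $F_0$, Massart (1990) proves that $\mathbb P(\sqrt k\,\|\hat F_k-F_0\|_\infty>x)\le2e^{-2x^2}$ for all $x>0$. Integrating gives $\mathbb E[k\|\hat F_k-F_0\|_\infty^2]\le1$.

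Let $\rho_\pm=\mathbb P(\sigma=\pm1)$. Let $k_\pm$ count the points of each sign, and let $\hat F_\pm$ and $F_\pm$ be their empirical and true distribution functions. By (1), $n\lambda F=n\rho_+F_+-n\rho_-F_-$. Hence
$$
n\lambda\,\mathcal E\le\sum_\pm\Big(k_\pm\|\hat F_\pm-F_\pm\|_\infty+|k_\pm-n\rho_\pm|\Big).
$$
Each of the two terms in parentheses has second moment at most $n\rho_\pm$. For the first term, this follows by conditioning on the signs. Minkowski's inequality gives $\mathbb E\,\mathcal E^2\le8/n_e$.

Since $F$ is nondecreasing, $G\le2n\lambda\mathcal E$. Also $|T-n\lambda|\le n\lambda\mathcal E$. If $\mathcal E\le1/2$, then $T\ge n\lambda/2$ and $|D/T-F|\le4\mathcal E$. Combining these bounds with (10),
$$
\sup_v|q(v)-F(v)|\le\varepsilon:=24\,\mathcal E+\frac4{n\lambda}.
$$
If $\mathcal E>1/2$, the same inequality holds because $|q-F|\le2$. By (9) and the continuity of $F$,
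$$
\{\varepsilon<F\le1-\alpha-\varepsilon\}\subseteq\hat C\subseteq\bar C\subseteq\{F\le1-\alpha+\varepsilon\}.
$$
So each of the two sets differs from $C^*$ on a set of $Q$-measure at most $3\varepsilon$. Finally, $n\lambda\ge n_e\ge1$ gives $\mathbb E\varepsilon\le72/\sqrt{n_e}$.

**Part (b).** The lower bound is part of Theorem 5.2. For the upper bound, condition on the calibration scores. The signs are then independent, and the hypothesis gives $\mathbb E[\kappa^\sigma\mid V]\le1$. From any starting position in the sorted sample, $\kappa$ raised to the partial sum of signs is a nonnegative supermartingale. The maximal inequality and a union bound over starting positions give $\mathbb P(G\ge g)\le n\kappa^g$. With $g=2\log(n+1)/(1-\kappa)$, this is at most $1/n$.

The hypothesis also gives $\rho\le2\lambda/(1-\kappa)$. By Chebyshev's inequality,
$$
\mathbb P(T<n\lambda/2)\le\frac{8}{(1-\kappa)n\lambda}.
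$$

Now suppose that $G<g$ and $T\ge n\lambda/2$, and put $x=(22g+8)/(n\lambda)$. By (10) and the definition of $G$, for all $u\le v$,
$$
-x\le q(u)\le q(v)+x .
$$
If $V^*<\hat v$, then $q(v)\le1-\alpha$ for some $v>V^*$, so $-x\le q(V^*)\le1-\alpha+x$. By (9), either $p(V^*)\le1-\alpha+x$ or $p(V^*)\ge1-x$. Since $p(V^*)$ is uniform and $\mathbb P(V^*=\hat v)=0$,
$$
\mathbb P(V^*\in\bar C)\le1-\alpha+2x+\frac1n+\frac8{(1-\kappa)n\lambda}.
$$
As $\lambda\le1$, this has the stated form. ∎

## C Proofs of Results in §6

### C.1 Proof of Theorem 6.1

Let $g=\alpha$ on $[0,1-\alpha]$ and $g=-(1-\alpha)$ on $(1-\alpha,1]$. Then $\int g=0$ and $\int g^2=\beta$. Set $\theta=\min\{1/2,(4\beta n_e)^{-1/2}\}$.

In trial $P_0$, all potential outcomes are uniform. Trial $P_1$ differs only in that $Y(1)$ has density $1+\theta g$ among compliers. The observed laws differ only on $\{Z=A=1\}$. There, the density under $P_0$ is $(\omega+\omega')/2\ge\rho/2$, and the difference of densities is $\lambda\theta g$. Hence
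$$
\mathrm{KL}(P_1^n\,\|\,P_0^n)\le n\chi^2(P_1\|P_0)\le2n_e\theta^2\beta\le\tfrac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Consider the interval
$$
I=\Big(\frac{1-\alpha}{1+\theta\alpha},\ 1-\alpha\Big].
$$
It has length at least $2\theta\beta/3$. It lies inside the oracle set of $P_0$ and outside that of $P_1$, and both target densities are at least one on it. For every $v\in I$,
$$
P_0^n(v\notin\tilde C)+P_1^n(v\in\tilde C)\ge\tfrac12 .
$$
Integrating over $I$ shows that the two errors sum to at least $\theta\beta/3$. One of them is at least $\theta\beta/6$, which is the stated bound. ∎

### C.2 Proof of Theorem 6.2

Clip $\tilde v$ to $[0,1]$, which does not change coverage. Let $P_0$ be the observed law when half the units are always-takers, half are never-takers, and all outcomes are uniform.

Replace a fraction $\varepsilon$ of the population by compliers whose $Y(0)$ is uniform and whose $Y(1)$ has distribution function $v^k$, for $k\in\{1,2\}$. This is a simple trial, so exactness gives $\mathbb E[\tilde v^k]=1-\alpha$. The law of its data is within total variation distance $n\varepsilon$ of $P_0^n$. Letting $\varepsilon\to0$ yields
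$$
\mathbb E_0[\tilde v]=\mathbb E_0[\tilde v^2]=1-\alpha .
$$
Thus $\tilde v(1-\tilde v)=0$ almost surely under $P_0^n$. The law $P_0$ has a positive density on $\{0,1\}^2\times[0,1]$, so it dominates the observed law of every simple trial. The conclusion therefore holds in each of them. ∎
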